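# Limits of Approximating the Shapley Value of Connectivity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value of connectivity games is used to rank the members of a network. Van der Zanden, Bodlaender and Hamers compute it exactly in time $2^{O(tw\log tw)}n^{O(1)}$ on graphs of treewidth $tw$. This paper examines what can be gained by giving up exactness. We show that, already for the unweighted game, three much weaker problems are as hard as exact computation: finding a most central vertex, correctly ordering a fraction $1/2+\varepsilon$ of the untied pairs of vertices (for any fixed $\varepsilon>0$), and deciding the sign of one value. The reductions preserve treewidth exactly, and give #P-hardness on planar bipartite graphs. Sampling solves all three problems if differences below $n^{-C}$ may be ignored. We show that, on general graphs, the constant $C$ cannot be replaced by any computable, non-decreasing, unbounded function, unless #W[1] has randomized fixed-parameter algorithms. Finally, for the unweighted game on graphs of treewidth at most $tw$, we show that the worst-case total mean squared error of sampling $M$ random orderings is $(\frac2e\ln tw+O(1))/M$.

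## 1 Introduction

Centrality measures are used to decide which vertices of a network matter most. One way to obtain such a measure is to let the vertices play a cooperative game, and to score each of them by its Shapley value (Shapley, 1953). In the connectivity game of Amer and Giménez (2004), a coalition of at least two vertices is worth 1 if it is connected, and all other coalitions are worth 0. Lindelauf et al. (2013) added weights, and used the resulting games to look for key players in terrorist networks.

Michalak et al. (2013) proved that computing these values is #P-hard. Van der Zanden et al. (2022) gave an exact algorithm that runs in time $2^{O(tw\log tw)}n^4\log n$ on graphs with $n$ vertices and treewidth $tw$. It handles a covert network of treewidth 13, but a network with 79 vertices and treewidth at least 19 is out of its reach. An alternative is to average over sampled orderings of the players, by *random sampling* (Castro et al., 2009) or by *structured random sampling* (van Campen et al., 2018).

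An analyst seldom needs the exact values. The usual question is who comes first, or roughly how the players are ordered, and the known hardness result says nothing about this. One may therefore hope to improve the exact algorithm by asking for less: a ranking might be computable with a better dependence on the treewidth, or in polynomial time on every graph.

In this paper, we show that asking for less gains at most a polynomial factor. We consider finding a most central vertex, producing an order that is right on a fraction $1/2+\varepsilon$ of the untied pairs, and deciding the sign of one value. If any of these can be done for the unweighted game in time $g(tw)n^{O(1)}$, then all exact values, weighted or not, can be computed in time $g(tw)n^{O(1)}$, with the same function $g$. This needs no complexity assumption. The fraction $1/2$ is what a random order achieves in expectation.

Our hard instances contain near-ties, and this is unavoidable. By Hoeffding's inequality, sampling resolves all differences larger than $n^{-C}$ in polynomial time, for each constant $C$ (Maleki et al., 2013). Our second result shows that on general graphs no polynomial-time algorithm resolves substantially more, unless #W[1] has randomized fixed-parameter algorithms.

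It remains to ask how good sampling is. Van der Zanden et al. point out that it is unknown how the performance of structured random sampling depends on the graph. For the unweighted game, we show that the worst-case total mean squared error of both sampling methods is $\Theta(\log tw)/M$ for $M$ orderings, as $tw$ grows. For random sampling we find the leading constant, which is $2/e$. A general bound based on the range of the marginal contributions gives only $n/M$.

The complexity of comparing players has been studied for other games. Faliszewski and Hemaspaandra (2009) showed that comparing the power of a player in two weighted voting games is PP-complete. For database queries, Bertossi et al. (2023) asked whether ranking by Shapley value can be easier than computing it. Our proof uses two earlier ideas. Locating a number by bisection with a sign oracle is how Goldberg and Jerrum (2014) proved hardness for the sign of the Tutte polynomial. Recovering subgraph counts from padded copies of a graph is how Michalak et al. (2013) proved their result. Our contribution is to build the thresholds for the bisection from unweighted trees, to make the comparison decide almost all untied pairs, and to recover counts of small subgraphs from few digits.

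The remainder of the paper has four parts. Section 2 fixes notation and defines the three problems. Section 3 gives the reduction and its consequences, Section 4 analyses sampling, and Section 5 lists some open questions.

## 2 Preliminaries

### 2.1 Graphs and Treewidth

Graphs are finite, simple and undirected. A vertex set is *connected* if it is non-empty and induces a connected subgraph. *Adding a leaf* means adding a new vertex with exactly one neighbour, and *attaching trees* means doing so repeatedly. We use three standard facts about treewidth:

- Attaching trees to a graph with at least one edge does not change its treewidth, and a given tree decomposition extends without increasing its width.
- The average degree of a graph is at most twice its treewidth.
- The treewidth is at most the size of any vertex cover.

Let $c_s(H;Y)$ be the number of connected sets of size $s$ in $H$ that contain $Y$, and let $c_s(H)=c_s(H;\emptyset)$. We need two hardness results. Computing $\sum_s c_s(H)$ is #P-complete on planar bipartite graphs (Sutner et al., 1991). Computing $c_k(H)$ is #W[1]-hard with parameter $k$ (Jerrum and Meeks, 2015). Both counts are additive over components, so both results hold for connected graphs.

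For $t\in[0,1]$, let $S_t$ contain each vertex independently with probability $t$. For a graph $H$ with $h$ vertices and root $r$, define

$$P_H(t)=\sum_{s\ge2}c_s(H)\,t^s(1-t)^{h-s},\qquad R_H(t)=\sum_{s\ge1}c_s(H;\{r\})\,t^{s-1}(1-t)^{h-s}.$$

Thus $P_H$ is the probability that $S_t$ is connected and has at least two vertices, and $R_H$ is the probability that $S_t\cup\{r\}$ is connected. If either polynomial is written as $\sum_i q_it^i$, then the $q_i$ are integers with

$$|q_i|\le\sum_s\binom hs\binom{h-s}{i-s}=2^i\binom hi\le\frac{(2h)^i}{i!}.\tag{1}$$

The change of basis is triangular, so $q_0,\dots,q_k$ determine the corresponding counts for all $s\le k$.

### 2.2 Shapley Value and Connectivity Games

For integers $a,b\ge0$, put $B(a,b)=\int_0^1t^a(1-t)^b\,dt=a!\,b!/(a+b+1)!$. This is decreasing in both arguments. For integers $x\ge0$ it satisfies

$$\frac{B(a+1,b)}{B(a,b)}=\frac{a+1}{a+b+2},\qquad \frac{B(a,b+x)}{B(a,b)}\ge e^{-x(a+1)/(b+1)},\qquad B(a,b)\ge(a+b+1)^{-a-1}.\tag{2}$$

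A game on a set $V$ of $n$ players is a function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. The Shapley value of a player $y$ is

$$\Phi_y=\sum_{S\subseteq V\setminus\{y\}}B(|S|,n-1-|S|)\,\bigl(f(S\cup\{y\})-f(S)\bigr).\tag{3}$$

The coefficient of $S$ is the probability that $S$ is the set of predecessors of $y$ in a uniformly random ordering.

Our players are the vertices of a graph. The game $v^{conn}$ has value 1 on connected sets with at least two vertices. The game $v^{wconn2}$ has value $w(S)=\sum_{y\in S}w(y)$ on connected sets $S$, for given rational weights. Both have value 0 on all other sets. We write $v^{size}$ for $v^{wconn2}$ with all weights 1, which is the weighted game used in the experiments of van der Zanden et al.

For distinct vertices $x,y$, put $S=S_t\setminus\{x,y\}$ and

$$\Gamma_{xy}(t)=\Pr[S\cup\{x\}\text{ is connected}]-\Pr[S\cup\{y\}\text{ is connected}].$$

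Writing (3) as an integral (Owen, 1972) and subtracting gives $\Phi_x-\Phi_y=\int_0^1\mathbb E[f(S\cup\{x\})-f(S\cup\{y\})]\,dt$. Since $(s+1)B(s,n-2-s)=nB(s+1,n-2-s)$, we obtain

$$\Phi_x-\Phi_y=\int_0^1\Gamma_{xy}\,dt\ \text{ for }v^{conn},\qquad \Phi_x-\Phi_y=n\int_0^1t\,\Gamma_{xy}\,dt\ \text{ for }v^{size}.\tag{4}$$

### 2.3 Three Relaxed Problems

Each of the following *relaxed problems* takes an unweighted graph as input. Each has a *tolerance* $\gamma\ge0$, which may depend on $n$.

- **Key Player** (for $v^{conn}$ or $v^{size}$): return a vertex $x$ with $\Phi_x\ge\max_y\Phi_y-\gamma$.
- **$\varepsilon$-Ranking** (for $v^{conn}$ or $v^{size}$, and a fixed rational $0<\varepsilon\le1/2$): return a linear order of the vertices that is correct on at least a fraction $1/2+\varepsilon$ of the pairs with $|\Phi_x-\Phi_y|>\gamma$.
- **Sign** (for $v^{conn}$): given also a vertex $x$, declare $\Phi_x$ positive or negative. The answer must be correct if $|\Phi_x|>\gamma$.

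Note that an approximation of $\Phi_x$ within any positive multiplicative factor solves Sign with tolerance 0.

## 3 The Reduction

In this section, we recover exact Shapley values from an oracle for a relaxed problem. We first reduce the task to comparing an integral with a threshold. We then construct graphs on which the oracle makes this comparison. Finally, we use the precision of the construction to treat positive tolerances.

**Theorem 1.** *Let $\mathcal G$ be a class of connected graphs that is closed under adding a leaf. On $\mathcal G$, each relaxed problem with tolerance 0 is polynomial-time Turing equivalent to computing all Shapley values of $v^{conn}$ and $v^{wconn2}$ exactly. Moreover:*

1. *If a relaxed problem with tolerance 0 can be solved on $\mathcal G$ in time $g(tw)n^{O(1)}$, then the exact values can be computed on $\mathcal G$ in time $g(tw)n^{O(1)}$.*
2. *Each relaxed problem with tolerance 0 is #P-hard, under Turing reductions, on connected planar bipartite graphs.*

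Throughout this section, $H$ is a connected graph with $h$ vertices, $1\le k\le h$, and $m=2k+1$. For $Q=\sum_iq_it^i\in\{P_H,R_H\}$ and an integer $a\ge0$, put

$$I(b)=\int_0^1t^a(1-t)^bQ(t)\,dt\ \in[0,B(a,b)].$$

A *test* receives $b$ and a rational $\theta\in[0,B(a,b)]$, and declares $I(b)$ to be larger or smaller than $\theta$. It must be correct whenever $|I(b)-\theta|>\frac12B(a+2k,b)$.

**Lemma 1.** *Let $X\ge36h^2(a+1)^2$ be an integer. Then $q_0,\dots,q_k$ can be computed in time polynomial in $X$, using $O(k^2\log X)$ tests with $b\in\{X,2X,\dots,mX\}$.*

*Proof.* For each $b$, bisect $[0,B(a,b)]$ according to the tests. The value $I(b)$ always stays within $\frac12B(a+2k,b)$ of the current interval. By (2), after $O(k\log X)$ steps we know $I(b)$ with error at most $B(a+2k,b)$.

Write $(x)_i=x(x+1)\cdots(x+i-1)$. Put $z=2h(a+1)$, $x=a+b+2$ and $\alpha_i=q_i(a+1)_i$. The $\alpha_i$ are integers. Since $(a+1)_i\le i!\,(a+1)^i$, (1) gives $|\alpha_i|\le z^i$. By (2),

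$$\frac{(x)_{2k}\,I(b)}{B(a,b)}=\sum_{i\le2k}\alpha_i\,(x+i)_{2k-i}+\sum_{i>2k}\frac{\alpha_i}{(x+2k)_{i-2k}}.$$

The first sum is a polynomial $\Psi(x)$. The second has absolute value at most $z^{2k}$, because $x\ge X\ge9z^2$. The error in $I(b)$ changes the left side by at most $(a+1)_{2k}\le z^{2k}$. So we know $\Psi$, with error at most $2z^{2k}$, at $2k+1$ points spaced $X$ apart.

Suppose that $i\le k$ and that $\alpha_0,\dots,\alpha_{i-1}$ are known. Subtract their terms from $\Psi$. The remainder has degree at most $d=2k-i\ge k$, and its coefficient of $x^d$ is $\alpha_i$. Its $d$-th finite difference, divided by $d!\,X^d$, therefore equals $\alpha_i$. We can evaluate this with error at most

$$\frac{2^d\cdot2z^{2k}}{d!\,X^d}\le4\Bigl(\frac{z^2}{X}\Bigr)^k\le\frac49 .$$

Rounding gives $\alpha_i$, and hence $q_i$. ∎

To encode a threshold in a tree, we expand it in a number system with irregular digits.

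**Lemma 2.** *Let $\delta_0,\dots,\delta_p>0$. For $1\le i\le p$, let $g_i$ be an increasing function on $\{0,\dots,E_i\}$ with $g_i(0)=0$, with increments at most $\delta_i$, and with $g_i(E_i)\ge\delta_{i-1}$. Then for each $\eta\in[0,\delta_0]$, a greedy choice of digits $\xi_i$ gives $0\le\eta-\sum_ig_i(\xi_i)\le\delta_p$.*

*Proof.* Before step $i$ the remainder lies in $[0,\delta_{i-1}]$. Take the largest $\xi_i$ for which $g_i(\xi_i)$ does not exceed it. The new remainder is 0 if $\xi_i=E_i$, and is less than $\delta_i$ otherwise. ∎

We now construct the tests. In both constructions, the graph given to the oracle is computed in time polynomial in $b$ and the length of $\theta$.

*Key Player and Ranking.* Take integers $N>n_0>\dots>n_{d-1}\ge1$ and a connected rooted graph $F$ with at most $n_{d-1}$ vertices. The corresponding *arm* starts from a path $p_0,\dots,p_d$, in which $p_d$ is identified with the root of $F$. Leaves are added to the path vertices so that the arm has $N$ vertices, and deleting the edge $p_jp_{j+1}$ separates exactly $n_j$ vertices from $p_0$. The root of the arm is $p_0$.

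If $p_{j+1}$ is the first path vertex missing from a set that contains $p_0$, then the set is connected exactly when it avoids all $n_j$ vertices beyond that edge. Hence an arm $A$ satisfies

$$R_A(t)=\sum_{j<d}t^j(1-t)^{n_j}+t^dR_F(t).\tag{5}$$

Each $n_j$ occurs in only one term, so the $n_j$ can serve as independent digits.

Let $G$ consist of two arms $A,A'$ with $N$ vertices each, whose roots $u,u'$ are joined by an edge. A connected set containing $u$ but not $u'$ avoids $A'$, and symmetrically. This gives the first identity in

$$\Gamma_{uu'}=(1-t)^{N-1}(R_A-R_{A'}),\qquad \Gamma_{xx'}=t\,\Gamma_{uu'}.\tag{6}$$

In the second identity, $x$ is a leaf at $u$ and $x'$ is a leaf at $u'$. Sets containing both roots or neither contribute nothing to $\Gamma_{xx'}$. Sets containing only the root $u$ contribute $t(1-t)^{N-1}R_A$, and those containing only $u'$ contribute $-t(1-t)^{N-1}R_{A'}$.

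**Example 1.** Let $N=4d$, let $F$ be a single vertex, and take $n_j=d+1-j$ in both arms. Now lower $n_{d-1}$ from 2 to 1 in $A$, which moves one leaf by one step. By (4)–(6), the values of $v^{conn}$ at the two roots of this tree differ by exactly $B(d,N)=2^{-\Theta(N)}$. □

**Lemma 3.** *Fix Key Player or $\varepsilon$-Ranking, and one of the two games. There is a constant $C$ such that, for $Q=R_H$, a suitable $a\le Ck$ and every $b\ge Ch^4$, a test can be made with one oracle call. The graph in this call has $n=2b+2$ vertices and is obtained from $H$ by attaching trees. Any tolerance $\gamma\le n^{-Ck}$ suffices.*

*Proof.* For Key Player, put $\varepsilon=1/2$. Let $\nu\in\{0,1,2\}$ count how many of the following hold: the game is $v^{size}$; the problem is $\varepsilon$-Ranking. Set

$$J=\lceil48m/\varepsilon\rceil,\quad D=J+m,\quad \ell=J+2m,\quad a=D+\nu,\quad N=b+1,\quad W=\lceil2N/J\rceil+1 .$$

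Choose $C$ so that $2J\le Ck$ and $N\ge10^9h^2J^2$. Then $W\le3N/J$ and $\ell+\nu+2\le2J$.

Define $n_j=(\ell-j)W$ for $J\le j\le\ell$, and $n_j=n_J+J-j$ for $0\le j<J$. We have

$$n_0+1=2mW+J+1\le\varepsilon N/4.\tag{7}$$

The graph $G$ is formed from the following two arms.

- The arm $A$ has length $D$ and ends in $H$. It uses $n_0,\dots,n_{D-1}$, except that $n_J$ is lowered by 1. Note that $n_{D-1}\ge W\ge h$.
- The arm $A'$ has length $\ell$ and ends in a single vertex. It uses $n_0,\dots,n_{\ell-1}$, except that each $n_j$ with $J\le j<\ell$ is lowered by a digit $\xi_j\in\{0,\dots,W-1\}$.

Both sequences remain positive and strictly decreasing. Each root has $L=N-1-n_0\ge7N/8$ leaves.

We choose the digits to control $\Delta=\int_0^1t^\nu(1-t)^b(R_A-R_{A'})\,dt$. By (5),

$$\Delta=I(b)+g_J(1)-\kappa-\sum_{j=J}^{\ell-1}g_j(\xi_j),\tag{8}$$

where

$$g_j(\xi)=\sum_{i=1}^{\xi}B(j+\nu+1,\,b+n_j-i),\qquad \kappa=\int_0^1t^a(1-t)^b\Bigl(\sum_{j=D}^{\ell-1}t^{j-D}(1-t)^{n_j}+t^{\ell-D}\Bigr)dt.$$

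The expression in large brackets is of the form (5), so it is a probability. Thus $\kappa$ is a known number in $[0,B(a,b)]$.

By (2), together with $n_J\le6mN/J$, $2J/N\le e^{-18}$ and $m\ge3$,

$$g_J(1)\ge e^{-12m}B(J+\nu+1,b)\ge(2J/N)^{m-1}B(J+\nu+1,b)\ge B(a,b).$$

Hence $\eta=\theta+g_J(1)-\kappa$ lies in $[0,2g_J(1)]$. The increments of $g_J$ are increasing, so $g_J(W-1)\ge2g_J(1)$.

Every increment of $g_j$ is at most $\delta_j=B(j+\nu+1,b+n_{j+1})$. For $j+1<\ell$, every increment of $g_{j+1}$ is at least

$$B(j+\nu+2,b+n_{j+1})=\frac{j+\nu+2}{j+\nu+2+N+n_{j+1}}\,\delta_j\ge\frac{J}{2N}\,\delta_j .$$

Therefore $g_{j+1}(W-1)\ge\delta_j$, and Lemma 2 applies to $\eta$. By (8), the resulting digits give

$$|\Delta-(I(b)-\theta)|\le\delta,\qquad\text{where }\delta=\delta_{\ell-1}=B(a+m,b).$$

By (2), $n^{-2J}\le\delta\le\frac14B(a+2k,b)$. So whenever the test has to be correct, $\Delta$ has the sign of $I(b)-\theta$ and $|\Delta|>\gamma$. Assume that this is the case. It remains to read the sign of $\Delta$ from the answer of the oracle.

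For Key Player, (4) and (6) show that $\Phi_u-\Phi_{u'}$ equals $\Delta$ or $n\Delta$. Let $y\ne u$ be a vertex of $A$, and consider the sets $S$ of size $s$ that avoid $u$ and $y$. At most $\binom{n_0}s$ of them make $S\cup\{y\}$ connected, since each component of $A-u$ has at most $n_0$ vertices. At least $\binom{L-1}s\ge\binom{n_0}s$ of them make $S\cup\{u\}$ connected. Thus $\Gamma_{uy}\ge0$, and $\Phi_y\le\Phi_u$. The same holds in $A'$. The returned vertex therefore lies in $A$ if $\Delta>0$, and in $A'$ if $\Delta<0$.

For $\varepsilon$-Ranking, call a pair *crossing* if it consists of a leaf $x$ at $u$ and a leaf $x'$ at $u'$. For all $L^2$ crossing pairs, $\Phi_x-\Phi_{x'}$ equals $\Delta$ or $n\Delta$, so all of them count towards the guarantee. Among the pairs that count, the correct ones therefore outnumber the wrong ones by at least $2\varepsilon L^2>\varepsilon N^2$. Leaves at the same root are tied. So by (7), at most $2(n_0+1)\cdot2N\le\varepsilon N^2$ non-crossing pairs count. A strict majority of the crossing pairs is thus ordered correctly, which reveals the sign of $\Delta$. ∎

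*Sign.* Here there is no second arm to cancel the large terms, so we need digits at every scale. We use a leaf in the way that Michalak et al. (2013) use an isolated vertex.

**Lemma 4.** *There is a constant $C$ such that, for $Q=P_H$, $a=0$ and every $b\ge Ch^4$, a test can be made with at most one call to Sign. The graph in this call has $n=b+h+1$ vertices and is obtained from $H$ by attaching trees. Any tolerance $\gamma\le n^{-Ck}$ suffices.*

*Proof.* We have $m\le3h\le3(n/C)^{1/4}$, and we take $C$ large enough for the estimates below. Put $\beta_s=B(s,n-1-s)$. For $s<m$, the ratio $\beta_{s+1}/\beta_s=(s+1)/(n-1-s)$ lies in $[1/n,1/32]$.

Define the *mass* of a graph $F$ with fewer than $n$ vertices by

$$\mu(F)=\sum_{s\ge2}c_s(F)\beta_s=\int_0^1(1-t)^{n-1-|V(F)|}P_F(t)\,dt .$$

Mass is additive over components, and $\mu(H)=I(b)$. If $F$ has at most $n/10$ vertices and at most $n/10$ edges, then $P_F\le|E(F)|t^2$ gives

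$$\mu(F)\le3|E(F)|/n^3\le\beta_1/2.\tag{9}$$

This applies to $H$. So if $\theta>\beta_1/2$ we need no oracle, and we may assume $\theta\le\beta_1/2$.

Given a forest $F$ with at most $n-h-2$ vertices, form $G$ as follows. Join a new vertex $u$ to one vertex of $H$ and to one vertex of each tree of $F$. Add leaves at $u$ until there are $n$ vertices, and let $x$ be one of these leaves. The marginal contribution of $x$ to a set containing $u$ is 0, except that it is 1 for $\{u\}$. Its contribution to a set $S$ avoiding $u$ is $-v^{conn}(S)$. Hence

$$\Phi_x=\beta_1-I(b)-\mu(F).\tag{10}$$

We build $F$ from switches. Fix $3\le s\le m$ and $1\le d\le\sqrt n$. Let $T(i,j)$ be a path on $s-2$ vertices, with a group of $i$ leaves at its first vertex and a group of $j$ leaves at its last vertex. A *switch* is the disjoint union of $T(d,0)$ and $T(0,d)$ when it is off, and of $T(d,d)$ and $T(0,0)$ when it is on. By inclusion–exclusion, turning it on adds the mass of those connected sets of $T(d,d)$ that meet both groups. This mass is

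$$\rho=\int_0^1t^{s-2}\bigl(1-(1-t)^d\bigr)^2(1-t)^{n+1-s-2d}\,dt .$$

The sets with one leaf from each group give $\rho\ge d^2\beta_s$. From $1-(1-t)^d\le dt$ and (2) we get $\rho\le d^2B(s,n+1-s-2d)\le2d^2\beta_s$.

Let $\sigma_i=\beta_2/2^i$, and let $p$ be the largest index with $\sigma_p\ge\beta_m$. Then $1\le p\le m\log_2n$. For $1\le i\le p$, choose $s$ with $\beta_s\le\sigma_i<\beta_{s-1}$ and put $d=\lfloor\sqrt{\sigma_i/\beta_s}\rfloor$. The resulting switch adds a mass between $\sigma_i/4$ and $2\sigma_i$. Take 24 copies of it. Together, all switches have at most $48p(m+\sqrt n)\le n/10$ vertices. By (9), their mass $\mu_0$ when all are off is at most $\beta_1/2$.

Apply Lemma 2 to $\eta=\beta_1-\theta-\mu_0\in[0,\beta_1]$, with the following digits.

- The first digit is a number of additional three-vertex paths, at most $\lceil n/4\rceil$. Each has mass $2\beta_2+\beta_3$, which lies between $4\beta_1/n$ and $6\sigma_1$.
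- For $i=1,\dots,p$, the next digit is the number of switches of type $i$ that are on. Its increments are at most $2\sigma_i$, and its largest total is at least $6\sigma_i$.

The resulting forest $F$ has at most $3\lceil n/4\rceil+n/10\le n-h-2$ vertices. By (10),

$$|\Phi_x-(\theta-I(b))|\le2\sigma_p<4\beta_m .$$

By (2), $B(2k,b)\ge B(m-1,n)\ge\beta_{m-1}/2\ge16\beta_m$. So whenever the test has to be correct, $\Phi_x$ has the sign of $\theta-I(b)$, and $|\Phi_x|>4\beta_m\ge n^{-m-1}\ge\gamma$. ∎

The two constructions have the same consequence.

**Lemma 5.** *For each relaxed problem there is a constant $C$ with the following property. Given $H$, $k$ and an integer $X\ge Ch^4$, we can compute $c_1(H),\dots,c_k(H)$ in time polynomial in $X$ with an oracle for the problem. Every queried graph is obtained from $H$ by attaching trees and has $n\ge X$ vertices. Any tolerance $\gamma\le n^{-Ck}$ suffices.*

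*Proof.* Combine Lemma 1 with Lemma 3 or Lemma 4, enlarging $C$ so that $X\ge36h^2(a+1)^2$. Lemma 4 gives the counts directly, since $c_1(H)=h$. With Lemma 3, repeat the computation for every root and use $s\,c_s(H)=\sum_rc_s(H;\{r\})$. ∎

*Proof of Theorem 1.* The exact values clearly solve each relaxed problem. Conversely, Lemma 5 with $k=h$ computes all $c_s(H)$ in polynomial time. The result of Sutner et al. then gives the second claim, because attaching trees keeps a graph planar and bipartite.

Let $H'$ be $H$ with a leaf added at $z$. For $s\ge1$ and $Y\subseteq V(H)$,

$$c_s(H;Y\cup\{z\})=c_{s+1}(H';Y)-c_{s+1}(H;Y).$$

Applying this at most twice gives $c_s(H;Y)$ for all $|Y|\le2$. The total weight of the connected sets of size $s$ that contain $y$ is $\sum_zw(z)c_s(H;\{y,z\})$. For all connected sets of size $s$ it is $\sum_zw(z)c_s(H;\{z\})$. Grouping (3) by size now gives the Shapley values of both games.

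All queried graphs are obtained from $H$ by attaching trees. They therefore lie in $\mathcal G$ and, apart from the trivial case $h=1$, have the same treewidth as $H$. This proves the equivalence and the first claim. ∎

Lemma 5 needs only $O(k\log n)$ bits of precision to count sets of size $k$. This lets us determine which tolerances can be handled efficiently. Randomized algorithms below have success probability at least $2/3$.

**Theorem 2.** *For every constant $C$, each relaxed problem with tolerance $n^{-C}$ has a randomized polynomial-time algorithm on all graphs. Conversely, let $\omega:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. If some relaxed problem with tolerance $n^{-\omega(n)}$ has a randomized polynomial-time algorithm on all connected graphs, then every problem in #W[1] has a randomized fixed-parameter algorithm.*

*Proof.* The first statement is the standard sampling bound. Marginal contributions lie in $[-n,n]$. By Hoeffding's inequality, polynomially many orderings estimate all values within $\gamma/2$ with high probability, and such estimates solve all three problems.

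For the second statement, let $C$ be the constant of Lemma 5. Given $H$ and $k$, take the least $X\ge Ch^4$ with $\omega(X)\ge Ck$. Then $X$ is at most $Ch^4$ plus a computable function of $k$, and every queried graph satisfies $n^{-\omega(n)}\le n^{-Ck}$. Repeat each test $O(\log X)$ times and take the majority. This computes $c_k(H)$ in randomized fixed-parameter time, and the result of Jerrum and Meeks completes the proof. ∎

## 4 The Error of Sampling

In this section, we determine how the error of the two sampling methods depends on the treewidth. Let $Z_y$ be the marginal contribution of $y$ in a uniformly random ordering.

Random sampling averages $Z_y$ over $M$ independent uniform orderings. Structured random sampling takes $M$ to be a multiple of $n$ and divides such orderings into $n$ equal groups. To estimate $\Phi_y$, it first swaps $y$ into position $j$ in each ordering of group $j$. Both estimators $\hat\Phi$ are unbiased. Their total mean squared errors $\mathbb E\sum_y(\hat\Phi_y-\Phi_y)^2$ are $\mathcal E_{rs}/M$ and $\mathcal E_{srs}/M$ respectively, where

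$$\mathcal E_{rs}=\sum_y\operatorname{Var}Z_y,\qquad \mathcal E_{srs}=\frac1n\sum_y\sum_{j=0}^{n-1}\operatorname{Var}(Z_y\mid y\text{ has }j\text{ predecessors}).$$

By the law of total variance, $\mathcal E_{srs}\le\mathcal E_{rs}$.

**Theorem 3.** *Let the suprema below range over connected graphs of treewidth at most $tw$. All $O(1)$ terms are bounded by absolute constants.*

1. *For $v^{conn}$, $\ \sup\mathcal E_{rs}=\frac2e\ln tw+O(1)$.*
2. *For $v^{conn}$, $\ \frac38\ln tw-O(1)\le\sup\mathcal E_{srs}\le\frac2e\ln tw+O(1)$.*
3. *For $v^{wconn2}$ with non-negative weights, $\mathcal E_{rs}\le3w(V)^2$ on every graph.*

Call a set *split* if it induces exactly two components, one of size 1 and one of size at least 2. Let $q(t)$ be the probability that $S_t$ is split.

**Lemma 6.** *For $v^{conn}$ on any graph, $\mathcal E_{rs}=2\int_0^1q(t)\,\frac{dt}t+O(1)$.*

*Proof.* Add the vertices in random order, and call a step a *drop* if its marginal contribution is $-1$. A drop occurs exactly when the new prefix is split and its isolated vertex has just been added. A given split set $S$ arises in this way with probability $B(|S|-1,n-|S|)$. So, for $U\subseteq V$, the expected number of drops whose new prefix meets $U$ is

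$$\int_0^1\Pr[S_t\text{ is split and meets }U]\,\frac{dt}t.\tag{11}$$

The non-zero contributions alternate between $1$ and $-1$. Taking $U=V$ gives $\mathbb E\sum_yZ_y^2=v^{conn}(V)+2\int_0^1q(t)\,dt/t$.

It remains to show that $\sum_y\Phi_y^2=O(1)$. Consider the steps from the first arrival of a vertex of a non-empty set $U$ onwards. By alternation and (11),

$$\sum_{y\in U}|\Phi_y|\le1+2\int_0^1\min(1,|U|t)\,\frac{dt}t=3+2\ln|U|.$$

The $i$-th largest $|\Phi_y|$ is thus at most $(3+2\ln i)/i$, and these bounds are square-summable. ∎

**Lemma 7.** *If a graph has average degree at most $d$, where $2\le d\le n$, then $\int_0^1q(t)\,dt/t\le\frac1e\ln d+19$.*

*Proof.* A split set of size $s$ spans at least $s-2\ge(s-1)/2$ edges. A uniformly random set of size $s$ spans on average at most $ds(s-1)/(2(n-1))$ edges. By Markov's inequality, it is split with probability at most $ds/(n-1)$. Hence $q(t)\le2td$.

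For larger $t$ we need a different bound. Let $Y$ be binomial with parameters $r$ and $t<1$. We claim that, for every integer $s\ge2$,

$$\Bigl(1-\frac8s\Bigr)\Pr[Y=1]\le\frac{\Pr[Y<s]}{e(1-t)}.\tag{12}$$

We may assume $s>8$. If $rt\le8$, then $\Pr[Y<s]\ge1-8/s$, and $\Pr[Y=1]\le rte^{-rt}/(1-t)\le1/(e(1-t))$. If $rt>8$, then $\Pr[Y=2]\ge\frac72\Pr[Y=1]$, which also gives (12).

For a connected set $K$ with $|K|\ge2$, let $p_K$ be the probability that $K$ is a component of $S_t$. Given this event, $Y_K=|S_t\setminus K|$ is binomial, and $q(t)=\sum_Kp_K\Pr[Y_K=1]$. At most one component contains more than half of $S_t$, so $\sum_Kp_K\Pr[Y_K<|K|]\le1$. Also, a split set $S$ with large component $K$ has $|K|\ge(|S|+1)/2$. Summing (12) with $s=|K|$ gives

$$q(t)\le\frac1{e(1-t)}+16\,\mathbb E\frac1{|S_t|+1}\le\frac1{e(1-t)}+\frac{16}{nt}.$$

Use the first bound on $[0,1/d]$, the second on $[1/d,1/2]$, and $q\le1$ on $[1/2,1]$. The three parts of the integral are at most $2$, $\frac1e\ln d+16$ and $1$. ∎

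To match this bound, we construct a graph in which the number of isolated vertices of $S_t$ is roughly Poisson with mean 1 on almost every scale of $t$.

**Lemma 8.** *For every $k\ge4$ there is a connected graph of treewidth at most $k+1$ with $\int_0^1q(t)\,dt/t\ge\frac1e\ln k-O(1)$.*

*Proof.* Take a clique $K$ of size $k$ and an independent set $z_1,\dots,z_k$. Join $z_i$ to each vertex of $K$ independently with probability $i/k$. Probabilities below are over both the graph and $S_t$, where $4/k\le t<1$.

Condition on $S_t\cap K$, and suppose it has $s\ge2$ vertices. Then $S_t$ is split exactly when precisely one $z_i$ is an isolated vertex of $S_t$. These $k$ events are independent, with probabilities $p_i=t(1-i/k)^s\le t$. Comparison with an integral shows that $\Lambda=\sum_ip_i$ is within $t$ of $kt/(s+1)$. The function $xe^{-x}$ is 1-Lipschitz for $x\ge0$, and has value $1/e$ at 1. So the conditional probability of a split is at least

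$$\Lambda\prod_i(1-p_i)\ge\Lambda e^{-\Lambda/(1-t)}\ge\frac{1-t}e-|\Lambda-1+t|\ge\frac1e-3t-\Bigl|\frac{kt}{s+1}-1\Bigr| .$$

By Chebyshev's inequality, $s\ge kt/2\ge2$ except with probability at most $4/(kt)$. When this holds, the last term is at most $2(|s-kt|+1)/(kt)$. Since $\mathbb E|s-kt|\le\sqrt{kt}$, the average of $q(t)$ over the random graph is at least

$$\frac1e-3t-\frac5{\sqrt{kt}}.$$

Integrating against $dt/t$ over $[4/k,1]$ gives $\frac1e\ln k-O(1)$, and some graph attains at least the average.

Finally, add a vertex adjacent to all others. This multiplies $q(t)$ by $1-t$, and so lowers the integral by at most 1. The resulting graph is connected and has a vertex cover of size $k+1$. ∎

**Lemma 9.** *For every $k\ge2$ there is a connected graph of treewidth at most $k$ on which $v^{conn}$ has $\mathcal E_{srs}\ge\frac38\ln k-O(1)$.*

*Proof.* Take vertices $1,\dots,n$ with $n=2k$, and join two vertices if the smaller one is odd. The odd vertices form a vertex cover. A set of at least two vertices is connected exactly when its minimum is odd.

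Condition on $y$ having $j\ge2$ predecessors, which form the set $S$. Then $Z_y\ne0$ exactly when $\min S-y$ is positive and odd, and its sign depends only on $y$. Let $\alpha_{yj}$, $\pi_{yj}$ and $\chi_{yj}$ be the conditional probabilities of $Z_y\ne0$, of $\min S>y$ and of $\min S=y+1$. The probability of $\min S=i$ is non-increasing for $i>y$, so $\pi_{yj}\le2\alpha_{yj}\le\pi_{yj}+\chi_{yj}$. The conditional variance of $Z_y$ is therefore

$$\alpha_{yj}-\alpha_{yj}^2\ge\tfrac12\pi_{yj}-\tfrac14\pi_{yj}^2-\chi_{yj}.$$

We sum the three terms separately, over all $y$ and $2\le j\le n-1$.

- The vertex in position $j+1$ is smaller than all its predecessors with probability $1/(j+1)$. So $\frac1n\sum_{y,j}\pi_{yj}=\ln n+O(1)$.
- We have $\pi_{yj}\le e^{-j(y-1)/(n-1)}$, so $\frac1n\sum_j\pi_{yj}^2\le\frac1{2(y-1)}$ for $y\ge2$. Hence $\frac1n\sum_{y,j}\pi_{yj}^2\le\frac12\ln n+O(1)$.
- The event $\min S=y+1$ requires that, among $1,\dots,y+1$, the vertex $y+1$ comes first and $y$ second. So $\frac1n\sum_{y,j}\chi_{yj}\le\sum_y\frac1{y(y+1)}\le1$.

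Together these give $\mathcal E_{srs}\ge(\frac12-\frac18)\ln n-O(1)$. ∎

*Proof of Theorem 3.* The first claim follows from Lemmas 6–8, since the average degree is at most $2tw$. The second follows from the first and Lemma 9.

For the third, condition on the set $S$ of the first $s$ vertices. Its last vertex $y$ is uniform in $S$. The contribution of $y$ is negative only if $S\setminus\{y\}$ is connected and $S$ is not, and then the loss is $w(S\setminus\{y\})$. For $s\ge3$ at most one $y$ has this property. For $s=2$ the two possible losses sum to $w(S)$. The expected loss in step $s$ is thus at most $\mathbb E\,w(S)/s=w(V)/n$.

All contributions sum to at most $w(V)$, so $\mathbb E\sum_y|Z_y|\le3w(V)$. As $|Z_y|\le w(V)$, we conclude that $\mathcal E_{rs}\le3w(V)^2$. ∎

## 5 Conclusions

We have shown that the exact algorithm for connectivity games cannot be improved, beyond polynomial factors, merely by asking for a key player, a weakly correlated ranking or a sign. These problems have the same dependence on treewidth as exact computation. Theorem 1 does not say what the best dependence is, but any upper or lower bound on it for one of these problems holds for all of them. Ignoring differences of inverse polynomial size does help, and by Theorem 2 this is the limit on general graphs, unless #W[1] has randomized fixed-parameter algorithms.

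Our reductions use vertices of large degree, and it would be interesting to know whether the equivalence also holds for graphs of bounded degree. Theorem 2 concerns general graphs, so smaller tolerances may still be tractable on, for instance, planar graphs. Finally, we have not determined the leading constant for structured random sampling, which lies between $3/8$ and $2/e$.
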